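\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\bsa}{\boldsymbol{a}}
\newcommand{\bsb}{\boldsymbol{b}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cq}{\mathcal{Q}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\hs}{\mathrm{HS}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{The least variance of importance sampling with $k$ known normalizing constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
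Self-normalized importance sampling has a positive variance floor.
Owen (2025) removes it for a real-valued integrand, using two proposals
whose normalizing constants have a known ratio. This paper finds what $k$
normalizing constants can achieve for a square integrable integrand $f$
with values in $\real^m$ or a separable Hilbert space. We use the model of
Kong et al.\ (2003), where the baseline measure is treated as unknown.
Proposals may be chosen adaptively, any number of unnormalized ones may be
added, and the estimator is arbitrary, but draws may not be coupled. The
local asymptotic minimax value of sample size times mean squared error is
then the square of the mean distance from $f-\e(f)$ to the best subspace of
dimension $k-1$. The lower bound comes from a finite sample inequality. An
estimating equation based on a simplex version of positivisation comes
arbitrarily close to it. In this model, $m$ integrands with a nonsingular
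covariance matrix need exactly $m+1$ normalized proposals for zero variance.
No finite number is enough for a continuous distribution function. There,
under Cram\'er--von Mises loss, the limit is more than half the variance
of ordinary stratified sampling with $k$ equally probable strata.
\end{abstract}

\section{Introduction}

Suppose that we want $\mu_0=\e_p(f(\bsx))$ and know the density $p$ only up
to a constant. The usual method is self-normalized importance sampling
(SNIS). Whatever proposal it uses, its delta method variance for real $f$ is
at least $(\e_p|f-\mu_0|)^2/n$ \citep{hest:1988}.

Several methods get below that floor by using more than one proposal.
The EE-SNIS estimator of \cite{owen:2025} applies the positivisation of
\cite{owen:zhou:2000} to an estimating equation, and approaches zero variance
with proposals near $(f-\mu_0)_+p$ and $(f-\mu_0)_-p$. Owen points out that
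these two need not be normalized, provided that we know the ratio of their
normalizing constants.

That remark suggests that known ratios are the resource being spent. One
ratio removes all the variance from one integrand. A Bayesian analysis
usually has many integrands, or a whole distribution function to estimate.
It is not clear how many ratios those problems need, or what can be done with
too few. It is also conceivable that adaptive importance sampling (AIS), or
bridging among many unnormalized proposals, could replace some of the ratios.

This paper settles those questions for uncoupled draws in the model of
\cite{kong:etal:2003}. Let $f$ be vector valued and square integrable, and put
\begin{equation}\label{eq:delta}
\delta_r=\inf_{\dim V\le r}\e_p\bigl(\mathrm{dist}(f(\bsx)-\mu_0,V)\bigr),
\end{equation}
where $V$ is a linear subspace. With $r$ known ratios, the local asymptotic
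minimax mean squared error is $\delta_r^2/n$. Having $k$ normalized proposals
corresponds to $r=k-1$. So each known ratio removes one dimension from the
integrand, and what remains is subject to Hesterberg's floor. For real $f$,
the cases $r=0$ and $r=1$ give the values of Hesterberg and of Owen.

The main work is in the lower bound. It covers biased and nonlinear
estimators, and algorithms that use their draws to decide which ratios to
obtain. An exactly known ratio has infinite Fisher information, in a direction
that depends on the data, so the usual information inequalities do not apply
directly. We use one inside the random subspace that supports the posterior
distribution.

Section~\ref{sec:notation} describes the model and constructs an estimator with
$k$ normalized proposals. Section~\ref{sec:properties} proves matching upper
and lower bounds. Section~\ref{sec:examples} applies them to zero variance
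sampling, posterior means and distribution functions.
Section~\ref{sec:other} compares the result with earlier ones, and
Section~\ref{sec:conclusions} has conclusions.

\section{Notation}\label{sec:notation}

The target density on $\real^d$ is $p=p_u/c_p$, where $p_u\ge0$ can be computed.
The integrand $f$ takes values in a separable real Hilbert space $\ch$, such as
$\real^m$, and $\e_p(\|f\|^2)<\infty$ throughout. We write $g=f-\mu_0$.
For a finite dimensional subspace $V$, the orthogonal projection onto $V$ is
$P_V$ and $|v|_V=\|v-P_Vv\|$. This is a seminorm, and
$\delta_r=\inf_{\dim V\le r}\e_p|g|_V$.

\subsection{The baseline measure}

A lower bound needs something to be unknown, because $f$, $p_u$ and Lebesgue
measure together determine $\mu_0$. \cite{kong:etal:2003} take the unknown to be
the baseline measure. We replace $\mathrm{d}\bsx$ by $w(\bsx)\rd\bsx$, where $w$
belongs to
$$
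\cw_\epsilon=\bigl\{\,w(\bsx)=s\,y(\bsx)\ \bigm|\ s\in(0,\infty),\
y\text{ is Borel},\ \sup\nolimits_{\bsx}|y(\bsx)-1|\le\epsilon\,\bigr\}
$$
for $0<\epsilon<1/2$. The constant $s$ is an arbitrary unit of volume. Let
$I_w(u)=\int u(\bsx)w(\bsx)\rd\bsx$. The target becomes $p_w=p_uw/I_w(p_u)$ and
the estimand becomes $\mu_w=I_w(fp_u)/I_w(p_u)$. We have $p_w\le Kp$ for
$K=(1+\epsilon)/(1-\epsilon)$. Since $\mu_w-\mu_0=\e_p((y-1)g)/\e_p(y)$, we also have
\begin{equation}\label{eq:drift}
|\mu_w-\mu_0|_V\le\frac{\epsilon}{1-\epsilon}\,\e_p|g|_V
\quad\text{for every }V.
\end{equation}

Each $w$ describes an ordinary integration problem. Replacing the coordinate
$x_1$ by $\int_0^{x_1}w(t,x_2,\dots,x_d)\rd t$ turns $w(\bsx)\rd\bsx$ into Lebesgue
measure. The problems in $\cw_\epsilon$ therefore differ by a rescaling and a
slight warp of one coordinate, applied to the integrand, the target and the
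proposals alike. SNIS and EE-SNIS use their points only through the values of
those functions, so they apply unchanged to all of these problems.

\subsection{Algorithms}

An algorithm knows $f$, $p_u$ and $\epsilon$, but not $w$. Call a function $u\ge0$
with $0<\int u\rd\bsx<\infty$ a proposal. Three kinds of step are available.
\begin{itemize}
\item \emph{Draw.} Choose a proposal $u$ and get a point whose conditional density,
given everything so far, is $uw/I_w(u)$.
\item \emph{Ratio.} Choose a proposal $u$ and a real integrable function $u'$, and get
the exact value of $I_w(u')/I_w(u)$.
\item \emph{Normalization.} Choose a proposal $u$ and get the exact value of $I_w(u)$.
\end{itemize}
An $(n,r)$-algorithm takes at most $n$ draws, $r$ ratios and one normalization,
in any order, and then reports $\hat\mu\in\ch$. Each choice may depend measurably
on the earlier answers and on an independent random seed. Computation is free.
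The minimax risk is
$$
R(n,r,\epsilon)=\inf_{(n,r)\text{-algorithms}}\ \sup_{w\in\cw_\epsilon}
\e_w\bigl(\|\hat\mu-\mu_w\|^2\bigr).
$$
The supremum rules out the estimator that simply reports $\mu_0$.

One normalization and $k-1$ ratios supply $k$ normalizing constants, so a method
with $k$ normalized proposals has $r=k-1$. It may also draw from any number of
unnormalized ones. SNIS has $r=0$ and EE-SNIS has $r=1$. Knowing $c_p$ counts as
one of the $k$ constants, and a control variate with known mean counts as one ratio.
Coupled draws are outside the model; see Section~\ref{sec:other}.

\subsection{Positivisation on a simplex}

Positivisation writes a real number as a nonnegative combination of $+1$ and $-1$.
In $r$ dimensions, $r+1$ vectors are enough for this \citep{davi:1954}.
Let $v_1,\dots,v_r$ be an orthonormal basis of $V$ and put $v_0=-\sum_{j=1}^rv_j$.
For $v=\sum_{j=1}^rt_jv_j$, define
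$$
\lambda_0(v)=\max(0,-t_1,\dots,-t_r)\quad\text{and}\quad
\lambda_j(v)=t_j+\lambda_0(v),\quad j=1,\dots,r.
$$
Then $0\le\lambda_j(v)\le2\|v\|$ and $v=\sum_{j=0}^r\lambda_j(v)v_j$.
For $r=1$ these are the negative and positive parts of $t_1$.
For $r=0$ we have $v_0=0$ and $\lambda_0=0$.

\subsection{The estimating equation}

Let $q_0,\dots,q_r$ be proposals with $I_w(q_j)=1$. Take $\bsx_1,\dots,\bsx_n$ IID
from a mixture $q_\alpha=\sum_j\alpha_jq_j$ (a density with respect to $w\rd\bsx$)
that is positive wherever $p_u$ is. We combine the estimating equation of
\cite{owen:2025}, which goes back to \cite{fiel:1954}, with the mixture control
variates of \cite{owen:zhou:2000}. For $\beta_j\in\ch$, let $\hat\mu$ be the zero of
\begin{equation}\label{eq:psi}
\Psi_n(\mu)=\frac1n\sum_{i=1}^n
\frac{(f(\bsx_i)-\mu)p_u(\bsx_i)-\sum_j\beta_jq_j(\bsx_i)}{q_\alpha(\bsx_i)}
+\sum_{j}\beta_j .
\end{equation}
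For any $\beta_j$, the mean of $\Psi_n(\mu)$ is $I_w(p_u)(\mu_w-\mu)$.

It is easy to see why $\delta_r$ appears for this class. Take $w=1$.
Subtracting $\alpha_j\sum_i\beta_i$ from each $\beta_j$ does not change $\Psi_n$, so
we may suppose that $\sum_j\beta_j=0$. The $\beta_j$ then span at most $r$
dimensions. By Cauchy--Schwarz, $n$ times the delta method variance is
$$
\frac1{c_p^2}\int\frac{\|gp_u-\sum_j\beta_jq_j\|^2}{q_\alpha}\rd\bsx
\ge\Bigl(\frac1{c_p}\int\Bigl\|gp_u-\sum_j\beta_jq_j\Bigr\|\rd\bsx\Bigr)^2\ge\delta_r^2 .
$$

To approach equality, differences among the proposals must cancel the part of $g$
in $V$, while their mixture is nearly proportional to $|g|_Vp$. We get both by making
the differences small. Choose $V$ of dimension $r$, a guess $\nu\in\ch$ at the
estimand, and $\eta>0$. Put $f_\parallel=P_V(f-\nu)$ and $f_\perp=f-\nu-f_\parallel$.
For $j=0,\dots,r$, let
\begin{equation}\label{eq:design}
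\begin{gathered}
u_j=\bigl(\lambda_j(f_\parallel)+\eta+\|f_\perp\|/\eta\bigr)p_u,\qquad c_j=I_w(u_j),\\
q_j=u_j/c_j,\qquad \alpha_j=c_j\Big/\sum\nolimits_ic_i,\qquad \beta_j=c_jv_j .
\end{gathered}
\end{equation}
This is an $(n,r)$-algorithm. The only integrals it uses are the normalizing
constants of the $r+1$ proposals that it samples. For real $f$ and $r=1$, the $u_j$
tend to $(f-\nu)_\mp p_u$ as $\eta\to0$, which are Owen's targets when $\nu=\mu_0$.

\section{Properties of $R(n,r,\epsilon)$}\label{sec:properties}

\subsection{Upper bound}

The first result bounds the actual mean squared error of $\hat\mu$, not just its
delta method approximation. Write $\bar\lambda=\sum_{j=0}^r\lambda_j(f_\parallel)/(r+1)$.

\begin{proposition}\label{prop:upper}
Fix $V$, $\nu$, $\eta$ and $\epsilon$, and use the design~\eqref{eq:design}. Then with
probability one $\Psi_n$ has a unique zero $\hat\mu$, and
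$$
n\,\e_w\bigl(\|\hat\mu-\mu_w\|^2\bigr)\le
\Bigl[\e_{p_w}\bigl(\|f_\perp\|+\eta\bar\lambda+\eta^2\bigr)\Bigr]^2
\Bigl(1+\frac{\|\nu-\mu_w\|}{\eta^2}\Bigr)^2+o(1)
$$
as $n\to\infty$, uniformly over $w\in\cw_\epsilon$. If $f_\perp=0$ almost surely under
$p$ and $\nu=\mu_w$, then $\hat\mu=\mu_w$ almost surely for every $n\ge1$.
\end{proposition}
\begin{proof}
Let $h=\bar\lambda+\eta+\|f_\perp\|/\eta$ and $\bar c=I_w(hp_u)$. Then
$q_\alpha=hp_u/\bar c$. Because $\sum_jv_j=0$, we have
$\sum_j\beta_jq_j=\sum_jv_ju_j=f_\parallel p_u$. Put
$$
Y_i=\frac1{h(\bsx_i)},\qquad
Z_i=\frac{f_\perp(\bsx_i)+\nu-\mu_w}{h(\bsx_i)},\qquad X_i=Z_i-\e(Z_i).
$$
Since $\Psi_n(\mu_w)$ has mean zero, $\Psi_n(\mu)=\bar c\,(\bar X-(\mu-\mu_w)\bar Y)$,
where bars on $X$ and $Y$ denote sample means. Now $\bar Y>0$, so the unique zero is
$\hat\mu=\mu_w+\bar X/\bar Y$. In the last case of the proposition every $Z_i$ is zero,
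which proves that claim.

In general, $0<Y_i\le1/\eta$ and $\e(Y_i)=1/H$ for $H=\e_{p_w}(h)$. Also
$\|Z_i\|\le B$ for $B=\eta+\|\nu-\mu_w\|/\eta$. Hence $\e(\|\bar X\|^2)\le B^2/n$ and
$\|\bar X\|\le2B$. Fix $\xi\in(0,1)$. The event $\bar Y\ge(1-\xi)/H$ contributes at most
$H^2B^2/(1-\xi)^2$ to $n\e_w(\|\hat\mu-\mu_w\|^2)$.

By Hoeffding's inequality, the complementary event has probability at most
$\exp(-2n\xi^2\eta^2/H^2)$. For $n\ge4$, the arithmetic-geometric mean inequality and
Jensen's inequality give
$$
\e(\bar Y^{-4})\le\bigl[\e\bigl(h(\bsx_1)^{4/n}\bigr)\bigr]^n
\le\bigl[\e(h(\bsx_1))\bigr]^4=\bigl[\e_{p_w}(h^2)/H\bigr]^4
\le\bigl[K\e_p(h^2)/\eta\bigr]^4<\infty .
$$
By Cauchy--Schwarz, the complementary event contributes at most
$$
4nB^2\bigl[K\e_p(h^2)/\eta\bigr]^2\exp(-n\xi^2\eta^2/H^2).
$$
This tends to zero uniformly, because $H\le K\e_p(h)$ and, by~\eqref{eq:drift}, $B$ is
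bounded on $\cw_\epsilon$. Finally $\xi$ is arbitrary, and $H^2B^2$ is the stated bound.
\end{proof}

\subsection{The posterior distribution}

For the lower bound we put a prior on $w$. Let $\ca=\{A_1,\dots,A_M\}$ be a Borel
partition of $\real^d$ with $\omega_\ell=\Pr_p(A_\ell)>0$. Take $w=sy_\ell$ on $A_\ell$.
Here $1/s$ is standard exponential, independently of $\bsy=(y_1,\dots,y_M)$, which
has density
$$
\Pi(\bsy)=\prod_{\ell=1}^M\frac1\epsilon\cos^2\Bigl(\frac{\pi(y_\ell-1)}{2\epsilon}\Bigr)
\quad\text{on}\quad\cq=(1-\epsilon,1+\epsilon)^M
$$
and zero elsewhere. Let $\cd$ consist of the seed and all the answers given to the
algorithm. The point of this prior is that the posterior has the same simple form
however the steps were chosen.

\begin{proposition}\label{prop:posterior}
For any $(n,r)$-algorithm, the following holds with probability one. Given $\cd$, the
vector $\bsy$ lies in a linear subspace $T\subseteq\real^M$ of codimension at most $r$.
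With respect to Lebesgue measure on $T$, it has density
\begin{equation}\label{eq:post}
\Pi_\cd(\bsy)\propto\Pi(\bsy)\,e^{-\bsb\cdot\bsy}\,
\frac{\prod_{i\in S_+}\bsa_i\cdot\bsy}{\prod_{i\in S_-}\bsa_i\cdot\bsy}.
\end{equation}
Here $\bsb\in\real^M$, the $\bsa_i$ are probability vectors, $S_\pm$ are finite index
sets, and $|S_+|\le n+r+1$. All of these, and $T$, depend on $\cd$.
\end{proposition}
\begin{proof}
We condition on the seed and use induction on the steps, starting from $T=\real^M$ and
the prior. Given the earlier answers, the next step and its functions are fixed. For its
proposal $u$, let $\bsa$ be the probability vector with
$a_\ell=\int_{A_\ell}u\rd\bsx/\int u\rd\bsx$. Then
$I_w(u)=s\,(\bsa\cdot\bsy)\int u\rd\bsx$. Draws and ratios do not involve $s$.

A draw that lands in $A_\ell$ has likelihood proportional to $y_\ell/(\bsa\cdot\bsy)$.
It adds one factor to the numerator of~\eqref{eq:post} and one to the denominator.

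Before the normalization, $s$ is independent of $\bsy$ and of the earlier answers. Given
those, $1/I_w(u)$ is exponential with rate $(\bsa\cdot\bsy)\int u\rd\bsx$. Its likelihood
is proportional to $(\bsa\cdot\bsy)e^{-\bsb\cdot\bsy}$ for a multiple $\bsb$ of $\bsa$.
This adds one factor to the numerator.

A ratio returns $\rho=(\bsa'\cdot\bsy)/(\bsa\cdot\bsy)$ for a known $\bsa'\in\real^M$.
If $P_T\bsa'$ is a multiple of $P_T\bsa$, then the ratio is constant on $T\cap\cq$ and
nothing changes. Otherwise its gradient within $T$ is
$P_T(\bsa'-\rho\bsa)/(\bsa\cdot\bsy)$, which never vanishes. Its level sets lie in the
subspaces
$$
T_\rho=\{\bsy\in T\mid(\bsa'-\rho\bsa)\cdot\bsy=0\},
$$
of codimension one in $T$. By the coarea formula, the conditional density on $T_\rho$ is
proportional to the old density divided by the length of that gradient. On $T_\rho$ this
length is a constant divided by $\bsa\cdot\bsy$. So the codimension goes up by one, and
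the numerator gains one factor.
\end{proof}

\subsection{Lower bound}

Let $g_\ell=\e_p(g\mid A_\ell)$ and define
$\delta_r(\ca)=\inf_{\dim V\le r}\sum_\ell\omega_\ell|g_\ell|_V$.
Since $|\cdot|_V$ is $1$-Lipschitz,
\begin{equation}\label{eq:discrete}
\delta_r(\ca)\ge\delta_r-\e_p\bigl\|g-\e_p(g\mid\ca)\bigr\|.
\end{equation}

\begin{proposition}\label{prop:lower}
For all $n,r\ge0$, all $0<\epsilon<1/2$ and every such partition $\ca$,
$$
R(n,r,\epsilon)\ge\Bigl(\frac{1-2\epsilon}{1+\epsilon}\Bigr)^2
\frac{\delta_r(\ca)^2}{n+r+1+\pi^2M/\epsilon^2}.
$$
\end{proposition}
\begin{proof}
It is enough to bound the Bayes risk of an arbitrary algorithm. Under the prior,
$\mu_w$ equals
$$
\mu(\bsy)=\mu_0+\frac1{N(\bsy)}\sum_\ell\omega_\ell y_\ell g_\ell,
\quad\text{where}\quad N(\bsy)=\sum_\ell\omega_\ell y_\ell .
$$
Write $\e_\cd$ for posterior expectation. Given $\cd$, the estimate $\hat\mu$ is a constant.

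First we bound the curvature of the posterior. Let $L=-\log\Pi_\cd$ on $T\cap\cq$, and let
$\partial_{\bsz}$ be the derivative along $\bsz\in T$. From~\eqref{eq:post},
$$
\partial_{\bsz}^2L=\sum_\ell\psi(y_\ell)z_\ell^2
+\sum_{i\in S_+}\frac{(\bsa_i\cdot\bsz)^2}{(\bsa_i\cdot\bsy)^2}
-\sum_{i\in S_-}\frac{(\bsa_i\cdot\bsz)^2}{(\bsa_i\cdot\bsy)^2},
$$
where $\psi(t)=(\pi^2/(2\epsilon^2))\sec^2(\pi(t-1)/(2\epsilon))$. We drop the last sum,
and use $(\bsa_i\cdot\bsz)^2\le\sum_\ell a_{i\ell}z_\ell^2$ and
$\bsa_i\cdot\bsy\ge1-\epsilon$. That gives
$$
\e_\cd(\partial_{\bsz}^2L)\le\sum_\ell D_\ell z_\ell^2,\quad\text{for}\quad
D_\ell=\e_\cd(\psi(y_\ell))+\frac1{(1-\epsilon)^2}\sum_{i\in S_+}a_{i\ell}>0 .
$$
The prior mean of $\psi(y_\ell)$ is $\pi^2/\epsilon^2$. Averaging over $\cd$,
\begin{equation}\label{eq:budget}
\e\Bigl(\sum_\ell D_\ell\Bigr)\le\frac{n+r+1+\pi^2M/\epsilon^2}{(1-\epsilon)^2}.
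\end{equation}

Next we integrate by parts on $T$. The function $\Pi$ has compact support and a Lipschitz
gradient. The other factors in~\eqref{eq:post}, and $\mu(\bsy)$, are smooth near the
closure of $\cq$. So there are no boundary terms. From $\int_T\partial_{\bsz}^2\Pi_\cd=0$
we get $\e_\cd((\partial_{\bsz}L)^2)=\e_\cd(\partial_{\bsz}^2L)$, which is finite because
$\Pi(\bsy)\psi(y_\ell)$ is bounded. Let $G:\real^M\to\ch$ be the linear map with columns
$G_\ell=\e_\cd(\partial\mu/\partial y_\ell)$. For any $v\in\ch$ and $\bsz\in T$,
$$
\e_\cd\bigl(\langle\mu(\bsy)-\hat\mu,v\rangle\,\partial_{\bsz}L\bigr)=\langle G\bsz,v\rangle .
$$
By Cauchy--Schwarz, for $\bsz\ne0$,
\begin{equation}\label{eq:cr}
\e_\cd\bigl(\langle\mu(\bsy)-\hat\mu,v\rangle^2\bigr)\ge
\frac{\langle G\bsz,v\rangle^2}{\sum_\ell D_\ell z_\ell^2}.
\end{equation}

Let $D=\mathrm{diag}(D_\ell)$ and $\Gamma=GD^{-1/2}$, and let $\Theta$ be the orthogonal
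projection onto $D^{1/2}T$. The maximum of the right side of~\eqref{eq:cr} over $\bsz\in T$
is $\|\Theta\Gamma^*v\|^2$. Summing over $v$ in an orthonormal basis of $\ch$ shows that the
posterior risk is at least the squared Hilbert--Schmidt norm $\|\Gamma\Theta\|_\hs^2$.
Let $V$ be the range of $\Gamma(I-\Theta)$. Its dimension is at most $r$, and column $\ell$
of $\Gamma\Theta$ differs from $G_\ell/\sqrt{D_\ell}$ by an element of $V$. Therefore
\begin{equation}\label{eq:key}
\e_\cd\bigl(\|\mu(\bsy)-\hat\mu\|^2\bigr)\ge\sum_\ell\frac{|G_\ell|_V^2}{D_\ell}
\ge\frac{\bigl(\sum_\ell|G_\ell|_V\bigr)^2}{\sum_\ell D_\ell}.
\end{equation}

It remains to compare $G_\ell$ with $g_\ell$. Differentiation gives
$$
G_\ell=\omega_\ell\,\e_\cd\Bigl(\frac{g_\ell-(\mu(\bsy)-\mu_0)}{N(\bsy)}\Bigr).
$$
Put $S=\sum_\ell\omega_\ell|g_\ell|_V\ge\delta_r(\ca)$. As in~\eqref{eq:drift},
$|\mu(\bsy)-\mu_0|_V\le\epsilon S/(1-\epsilon)$ on $\cq$. The triangle inequality now yields
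$$
\sum_\ell|G_\ell|_V\ge\e_\cd\Bigl(\frac1{N(\bsy)}\Bigr)\Bigl(1-\frac\epsilon{1-\epsilon}\Bigr)S
\ge\frac{1-2\epsilon}{(1+\epsilon)(1-\epsilon)}\,\delta_r(\ca).
$$
This bound does not depend on $\cd$. Substitute it into~\eqref{eq:key}, average over $\cd$,
and apply Jensen's inequality to $1/\sum_\ell D_\ell$ using~\eqref{eq:budget}.
\end{proof}

The two bounds combine to give the main theorem.

\begin{theorem}\label{thm:main}
If $\e_p(\|f\|^2)<\infty$, then for every integer $r\ge0$,
$$
\lim_{\epsilon\to0}\liminf_{n\to\infty}nR(n,r,\epsilon)
=\lim_{\epsilon\to0}\limsup_{n\to\infty}nR(n,r,\epsilon)=\delta_r^2 .
$$
The same holds if the infimum in $R$ is restricted to estimators~\eqref{eq:psi} with at
most $r+1$ normalized proposals.
\end{theorem}
\begin{proof}
Simple functions are dense among $p$-integrable $\ch$-valued functions, so the last term
in~\eqref{eq:discrete} can be made arbitrarily small. Let $n\to\infty$ in
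Proposition~\ref{prop:lower} and then refine the partition. We get
$$
\liminf_{n\to\infty}nR(n,r,\epsilon)\ge\Bigl(\frac{1-2\epsilon}{1+\epsilon}\Bigr)^2\delta_r^2 .
$$
Now take any $V$ of dimension at most $r$, and $\nu=\mu_0$, so that $\|f_\perp\|=|g|_V$.
Proposition~\ref{prop:upper} and equation~\eqref{eq:drift} with the zero subspace give
$$
\limsup_{n\to\infty}nR(n,r,\epsilon)\le
K^2\bigl(\e_p|g|_V+\eta\,\e_p(\bar\lambda)+\eta^2\bigr)^2
\Bigl(1+\frac{\epsilon\,\e_p\|g\|}{(1-\epsilon)\eta^2}\Bigr)^2 .
$$
Let $\epsilon\to0$, then let $\eta\to0$, and take the infimum over $V$.
\end{proof}

As with other zero variance results, the design~\eqref{eq:design} says what to aim for. We
would not expect to have its proposals and their constants in closed form. The lower bound
says that a method which did have them could not be improved to first order.

\section{Examples}\label{sec:examples}

Here $k=r+1$ is the number of normalizing constants. The variance limit means
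$\delta_{k-1}^2$, in the sense of Theorem~\ref{thm:main}.

\subsection{Zero variance}

\begin{proposition}\label{prop:zero}
We have $\delta_r=0$ if and only if the covariance operator of $f$ under $p$ has rank at
most $r$.
\end{proposition}
\begin{proof}
Let $\ch_0$ be the closure of the range of the covariance operator. Then $g\in\ch_0$ almost
surely, so $\dim\ch_0\le r$ gives $\delta_r=0$. Otherwise choose $E\subseteq\ch_0$ of
dimension $r+1$. The continuous function $v\mapsto\e_p|\langle g,v\rangle|$ is positive on
the unit sphere of $E$, so it has a minimum $c>0$ there. Any $V$ with $\dim V\le r$ is
orthogonal to some $v$ in that sphere. Hence $\e_p|g|_V\ge\e_p|\langle g,v\rangle|\ge c$.
\end{proof}

For one nonconstant real integrand, the known ratio in EE-SNIS is therefore indispensable.
Without it the variance limit is $(\e_p|f-\mu_0|)^2$, however many proposals we draw from and
however we adapt and combine them.

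For $m$ integrands with a nonsingular covariance matrix, $m+1$ normalized proposals are
necessary and sufficient. If $p$ has finite fourth moments, then the means and second moments
of all $d$ coordinates take $2d+1$ of them. Including the cross moments raises that to
$(d+1)(d+2)/2$.

\subsection{Posterior means}

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of the covariance of $f$. The minimum of
$\e_p(|g|_V^2)$ over $\dim V\le r$ is $\sum_{j>r}\gamma_j$, so
\begin{equation}\label{eq:pca}
\delta_r^2\le\sum_{j>r}\gamma_j .
\end{equation}
Now take $f(\bsx)=\bsx$, and suppose that $p$ satisfies the Poincar\'e inequality
$\var_p(\varphi)\le C\,\e_p(\|\nabla\varphi\|^2)$ for Lipschitz $\varphi$. Then
$\var_p(|g|_V)\le C$ for every $V$, and hence $\delta_r^2\ge\sum_{j>r}\gamma_j-C$.

For a Gaussian $p$ with identity covariance we can take $C=1$. With $k\le d$ constants, the
variance limit is then between $d-k$ and $d-k+1$. Plain Monte Carlo has variance $d$, and
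halving it takes at least $d/2$ normalizing constants.

\subsection{Distribution functions}

Suppose that a scalar function of $\bsx$ has a continuous distribution function $F_0$ under
$p$. Applying $F_0$ to it gives a variable $U(\bsx)$ that is uniform on $[0,1]$. Take
$\ch=L^2[0,1]$ and let $f(\bsx)$ be the function $t\mapsto1_{U(\bsx)\le t}$. Then $\mu_w$ is
the distribution function of $U$ under $p_w$, and the loss is that of Cram\'er and von Mises.

The obvious way to use $k$ constants is to stratify $U$ into $k$ equal intervals, with equal
sample sizes. At $w=1$, the sample size times the integrated variance is
$k^{-1}\int_0^1t(1-t)\rd t=1/(6k)$. The variance limit turns out to be more than half of that.

\begin{proposition}\label{prop:cdf}
For this $f$ and every $k\ge1$,
\begin{equation}\label{eq:cdf}
\frac1{12k}<\frac1{12}\sum_{j\ge k}\frac1{j^2}\le\delta_{k-1}^2\le\frac1{\pi^2}\sum_{j\ge k}\frac1{j^2}.
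\end{equation}
Moreover, for all $n\ge k$,
\begin{equation}\label{eq:cdffinite}
\frac1{300\,k(n+1265k)}\le R(n,k-1,1/4)\le\frac2{kn}.
\end{equation}
\end{proposition}
\begin{proof}
The covariance of $f$ is that of a Brownian bridge, with $\gamma_j=(\pi j)^{-2}$.
So~\eqref{eq:pca} gives the upper bound in~\eqref{eq:cdf}.

For the lower bound, let $g_z(t)=1_{z\le t}-t$. Fix $V$ with $\dim V\le k-1$ and put
$\delta=\int_0^1|g_z|_V\rd z$. For $\xi>0$, the function $q(z)=(|g_z|_V+\xi)/(\delta+\xi)$ is
a probability density on $[0,1]$, bounded away from zero. Define
$\Lambda:L^2(q\rd z)\to\ch$ by $\Lambda\varphi=\int_0^1g_z\varphi(z)\rd z$, and let
$s_1\ge s_2\ge\cdots$ be its singular values. Since $P_V\Lambda$ has rank below $k$,
\begin{equation}\label{eq:sv}
\delta(\delta+\xi)\ge\int_0^1\frac{|g_z|_V^2}{q(z)}\rd z
=\|\Lambda-P_V\Lambda\|_\hs^2\ge\sum_{j\ge k}s_j^2 .
\end{equation}
We will show that $s_j^2\ge1/(12j^2)$, whatever $q$ is.

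Write $q(I)=\int_Iq\rd z$. There are $j$ nonoverlapping intervals of positive length with
$q(I)=j^2|I|^3$. To see this, cut them off successively from the left. The ratio
$q([a,b])/(b-a)^3$ is continuous in $b$ and tends to infinity as $b\downarrow a$. So we can
continue unless nothing is left, or the remaining interval has ratio above $j^2$. Suppose that
we stop after fewer than $j$ cuts. Then $[0,1]$ is divided into $j'\le j$ intervals with
$q(I)\ge j^2|I|^3$, and either $j'<j$ or one of these inequalities is strict. Summing them
and using $\sum|I|^3\ge1/j'^2$ gives $1>1$, a contradiction.

For each of the $j$ intervals, let $\tau_I$ be the tent function supported on $I$ with slopes
$\pm1$. Because $(\Lambda\varphi)(t)=\int_0^t\varphi\rd z-t\int_0^1\varphi\rd z$, we have
$\Lambda\tau_I'=\tau_I$. Also $\|\tau_I\|^2=|I|^3/12$ and $\int(\tau_I')^2q\rd z=j^2|I|^3$.
The tents do not overlap. Hence $\|\Lambda\varphi\|^2=\int\varphi^2q\rd z/(12j^2)$ on the
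$j$-dimensional span of the $\tau_I'$, and the max-min principle gives $s_j^2\ge1/(12j^2)$.
Letting $\xi\to0$ in~\eqref{eq:sv} completes the proof of~\eqref{eq:cdf}.

For~\eqref{eq:cdffinite}, let $\ca$ divide the range of $U$ into $M=8k$ equal intervals.
Then $\e_p(\|g-\e_p(g\mid\ca)\|^2)=1/(48k)$. By~\eqref{eq:discrete} and~\eqref{eq:cdf},
$$
\delta_{k-1}(\ca)\ge(12k)^{-1/2}-(48k)^{-1/2}=(48k)^{-1/2}.
$$
Proposition~\ref{prop:lower} with $\epsilon=1/4$ gives the lower bound, since
$1+128\pi^2<1265$.

For the upper bound, use $k-1$ ratios to find the $p_w$-probabilities of $k$ equal strata
of $U$. Each is at most $K/k$ with $K=5/3$. Take $\lfloor n/k\rfloor\ge n/(2k)$ draws from
$p_w$ restricted to each stratum. The stratified estimate is unbiased, and at any $t$ only
one stratum contributes to its variance. That variance is at most
$(K/k)^2/(4\lfloor n/k\rfloor)<2/(kn)$.
\end{proof}

Equation~\eqref{eq:cdffinite} lets $k$ grow with $n$, as it does in an AIS that brings in new
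normalized proposals at each stage. The minimax error has order $1/(kn)$ over the whole range
$1\le k\le n$.

A grid of strata is no longer competitive for joint distribution functions. Let $U(\bsx)$ be
uniform on $[0,1]^J$ under $p$, and let $f(\bsx)\in L^2([0,1]^J)$ be
$t\mapsto\prod_{i=1}^J1_{U_i(\bsx)\le t_i}$. For $k$ congruent cubical strata, multiplying
the one dimensional moments gives the variance $2^{-J}-(1/2-k^{-1/J}/6)^J$, of order
$k^{-1/J}$. For $J\ge2$ the best proposals have a faster rate.

\begin{proposition}\label{prop:joint}
For this $f$ and fixed $J\ge1$, we have $\delta_{k-1}^2\asymp(\log k)^{2J-2}/k$ as $k\to\infty$.
\end{proposition}
\begin{proof}
In $L^2([0,1]^2)$ we have $1_{z\le t}=\sum_\theta2\theta^{-1}\cos(\theta z)\sin(\theta t)$,
summed over positive odd multiples $\theta$ of $\pi/2$. Taking products,
$f=\sum_j\sigma_j\phi_j(U)e_j$. The $\phi_j$ are orthonormal with $\phi_j^2\le2^J$, the $e_j$
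are orthonormal, and $\sigma_1\ge\sigma_2\ge\cdots$. The number of $J$-tuples of positive odd
integers with product at most $X$ has order $X(\log X)^{J-1}$. Hence
$\sigma_j\asymp(\log j)^{J-1}/j$. Taking $V$ to be the span of $e_1,\dots,e_{k-1}$ gives
$\delta_{k-1}^2\le\sum_{j\ge k}\sigma_j^2$, which has the stated order.

Conversely, let $\dim V\le k-1$ and let $\Theta$ project onto the orthogonal complement of $V$
and $\mu_0$. Then $|g|_V\ge\|\Theta f\|$ and $\sum_{j\le2k}\langle\Theta e_j,e_j\rangle\ge k$.
The vector $\zeta=\sum_{j\le2k}\phi_j(U)e_j$ has $\|\zeta\|^2\le2^{J+1}k$. So
$$
\sqrt{2^{J+1}k}\;\e_p|g|_V\ge\e_p\langle\Theta f,\zeta\rangle
=\sum_{j\le2k}\sigma_j\langle\Theta e_j,e_j\rangle\ge k\sigma_{2k},
$$
and $\delta_{k-1}^2\ge k\sigma_{2k}^2/2^{J+1}$.
\end{proof}

\section{Other optimality results}\label{sec:other}

The value $\delta_0^2$ is known to be the least delta method variance of SNIS with one proposal.
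This is due to \cite{hest:1988} for real $f$, and the vector version is in
\citet[Section 4.2.2]{llor:mart:2025}. \cite{beh:mori:2026} characterize the optimal single
proposal for a vector of expectations under general error criteria. Theorem~\ref{thm:main}
treats only squared error, but it allows any number of proposals and any estimator. For a ratio
of normalizing constants, \cite{chen:shao:1997} showed that the best single proposal does at
least as well as bridge and path sampling. That is a precursor of our case $r=0$.

Earlier zero variance methods include the double proposal estimator DPIS of
\cite{lamb:etal:2018}, the AMCI estimator of \cite{goli:etal:2019} and the TABI estimator of
\cite{rain:etal:2020}. Table~\ref{tab:methods} counts the normalized proposals that they use for
$m$ integrands, when applied one component at a time with a shared denominator. The sufficiency
of $m+1$ for nonnegative integrands is already implicit in DPIS. EE-SNIS uses $2m$ proposals but
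only $m$ ratios, and by Proposition~\ref{prop:zero} that number of ratios is optimal when the
covariance is nonsingular.

\begin{table}
\centering
\begin{tabular}{llll}
\toprule
Method & Proposals & Best limit & Restriction\\
\midrule
SNIS & $1$ & $\delta_0^2$ & \\
DPIS/AMCI & $m+1$ & $0$ & nonnegative integrands\\
TABI & $2m+1$ & $0$ & \\
EE-SNIS & $2m$ & $0$ & \\
Design~\eqref{eq:design} & any $k\le m+1$ & $\delta_{k-1}^2$ & \\
\bottomrule
\end{tabular}
\caption{\label{tab:methods}
Number of proposals used for $m$ square integrable integrands, and the infimum over proposals
of $n$ times the total asymptotic variance. The last row matches the lower bound for all
$(n,k-1)$-algorithms.}
\end{table}

The closest results on choosing the estimator take the samplers as given. In the model of
\cite{kong:etal:2003}, \cite{tan:2004} shows that the likelihood estimator has the least
asymptotic variance available from estimating equations, both for known and for unknown
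normalizing constants. \citet[Theorem 14]{mica:2026} also perturbs the baseline measure, to get
a local minimax bound for estimating normalizing constants from draws of given densities.
\cite{hend:pasu:2026} optimize the sampling distribution jointly with the coefficients of given
control variates, for one expectation. \cite{dema:etal:2022} give an adaptive algorithm with
control variates for several expectations. To our knowledge, none of these works gives a bound
that holds over all choices of a given number of known integrals.

Some of our tools are standard. Inequality~\eqref{eq:cr} is a posterior form of the van Trees
inequality, and the squared cosine prior is the usual one for it; see \cite{gill:levi:1995}.
It is classical that adaptively chosen linear functionals do not help under a Gaussian prior
\citep{trau:etal:1988}. Proposition~\ref{prop:posterior} takes the place of that fact when exact
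ratios are interleaved with adaptive draws. The subspace problem in~\eqref{eq:delta} appears in
robust principal component analysis \citep{ding:etal:2006}. Cutting an interval into pieces that
each carry one test function is a familiar way to bound eigenvalues of strings.

The exclusion of coupled draws, such as those of \cite{bran:elvi:2024}, is necessary. If $p$ is
symmetric about its mean and $f(\bsx)=\bsx$, then one antithetic pair gives $\mu_0$ exactly in
any dimension. Such a pair uses a measure preserving map, which is more knowledge of the baseline
measure than finitely many integrals provide. The model also leaves out quasi-Monte Carlo points
and Markov chain moves that rely on the symmetries of Lebesgue measure.

\section{Conclusions}\label{sec:conclusions}

For uncoupled draws and an unknown baseline measure, the local asymptotic minimax variance with
$r$ known ratios is $\delta_r^2$. Adaptation and extra unnormalized proposals do not lower it.
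Owen's zero variance result extends to $m$ integrands with $m+1$ normalized proposals, and no
fewer will do when their covariance is nonsingular. For a continuous distribution function of one
variable, the variance limit is positive for every $k$ and has order $1/k$. We have placed the
constant in that rate between $1/12$ and $1/\pi^2$, but have not determined it. We have also not
considered how well a practical parametric family can imitate the design~\eqref{eq:design}. The
lower bound holds for every such family, so long as all of its known integrals that get used are
counted.

\begin{thebibliography}{99}

\bibitem[Beh and Morio(2026)]{beh:mori:2026}
Beh, J. and Morio, J. (2026). Optimal importance sampling densities for estimating several
expectations at once. arXiv:2611.20831.

\bibitem[Branchini and Elvira(2024)]{bran:elvi:2024}
Branchini, N. and Elvira, V. (2024). Generalizing self-normalized importance sampling with
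couplings. arXiv:2406.19974.

\bibitem[Chen and Shao(1997)]{chen:shao:1997}
Chen, M.-H. and Shao, Q.-M. (1997). On Monte Carlo methods for estimating ratios of normalizing
constants. \emph{Annals of Statistics}, 25:1563--1594.

\bibitem[Davis(1954)]{davi:1954}
Davis, C. (1954). Theory of positive linear dependence. \emph{American Journal of Mathematics},
76:733--746.

\bibitem[Demange-Chryst et~al.(2022)]{dema:etal:2022}
Demange-Chryst, J., Bachoc, F., and Morio, J. (2022). Efficient estimation of multiple expectations
with the same sample by adaptive importance sampling and control variates. arXiv:2212.00568.

\bibitem[Ding et~al.(2006)]{ding:etal:2006}
Ding, C., Zhou, D., He, X., and Zha, H. (2006). $R_1$-PCA: rotational invariant $L_1$-norm principal
component analysis for robust subspace factorization. In \emph{International Conference on Machine
Learning}.

\bibitem[Fieller(1954)]{fiel:1954}
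Fieller, E.~C. (1954). Some problems in interval estimation. \emph{Journal of the Royal Statistical
Society, Series B}, 16:175--185.

\bibitem[Gill and Levit(1995)]{gill:levi:1995}
Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian
Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79.

\bibitem[Goli\'nski et~al.(2019)]{goli:etal:2019}
Goli\'nski, A., Wood, F., and Rainforth, T. (2019). Amortized Monte Carlo integration. In
\emph{International Conference on Machine Learning}.

\bibitem[Henderson and Pasupathy(2026)]{hend:pasu:2026}
Henderson, S.~G. and Pasupathy, R. (2026). Combining control variates and likelihood ratios for
variance reduction in simulation. arXiv:2611.40226.

\bibitem[Hesterberg(1988)]{hest:1988}
Hesterberg, T.~C. (1988). \emph{Advances in Importance Sampling}. PhD thesis, Stanford University.

\bibitem[Kong et~al.(2003)]{kong:etal:2003}
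Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D., and Tan, Z. (2003). A theory of statistical
models for Monte Carlo integration. \emph{Journal of the Royal Statistical Society, Series B},
65:585--618.

\bibitem[Lamberti et~al.(2018)]{lamb:etal:2018}
Lamberti, R., Petetin, Y., Septier, F., and Desbouvries, F. (2018). A double proposal normalized
importance sampling estimator. In \emph{IEEE Statistical Signal Processing Workshop}.

\bibitem[Llorente and Martino(2025)]{llor:mart:2025}
Llorente, F. and Martino, L. (2025). Optimality in importance sampling: a gentle survey.
arXiv:2502.07396.

\bibitem[Micaletto(2026)]{mica:2026}
Micaletto, G. (2026). Finite-sample bounds for estimating normalizing constants by classification.
arXiv:2610.17403.

\bibitem[Owen(2025)]{owen:2025}
Owen, A.~B. (2025). Zero variance self-normalized importance sampling via estimating equations.
arXiv:2510.00389.

\bibitem[Owen and Zhou(2000)]{owen:zhou:2000}
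Owen, A.~B. and Zhou, Y. (2000). Safe and effective importance sampling. \emph{Journal of the
American Statistical Association}, 95:135--143.

\bibitem[Rainforth et~al.(2020)]{rain:etal:2020}
Rainforth, T., Goli\'nski, A., Wood, F., and Zaidi, S. (2020). Target-aware Bayesian inference: how
to beat optimal conventional estimators. \emph{Journal of Machine Learning Research}, 21(88):1--54.

\bibitem[Tan(2004)]{tan:2004}
Tan, Z. (2004). On a likelihood approach for Monte Carlo integration. \emph{Journal of the American
Statistical Association}, 99:1027--1036.

\bibitem[Traub et~al.(1988)]{trau:etal:1988}
Traub, J.~F., Wasilkowski, G.~W., and Wo\'zniakowski, H. (1988). \emph{Information-Based Complexity}.
Academic Press.

\end{thebibliography}
\end{document}
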